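\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Limits on the Acceleration of Projection Algorithms\\
for Sparse Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the speed of the Barzilai-Borwein (BB) approximate Newton
algorithm of Hager, Phan, and Zhu survives an active sparsity constraint.
Each candidate solution has a critical curvature, which gives a sharp
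bound on the convergence factor of methods whose Hessian approximation is
a multiple of the identity. For the BB rule there is a threshold at the
midpoint of the nonleading spectrum on the support. For almost every data
matrix, a point whose critical curvature lies below this threshold can be
reached only if the line search eventually rejects every BB step. For
Gaussian data of any shape, with high probability, variable curvature
gains at most an absolute constant factor over constant curvature. Outside
a logarithmic window of cardinalities around the sample size, the BB steps
are eventually all rejected, and the algorithm with its published
parameters needs at least $3/2$ times as many trial points per digit as
the truncated power method.
\end{abstract}

\noindent{\bf Key words.}
sparse principal component analysis, approximate Newton,
Barzilai-Borwein method, convergence rate, random matrices

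\section{Introduction}
The first principal component of a data matrix $A\in\R^{m\times n}$ is the
direction in which the data vary most. In sparse principal component
analysis (PCA), this direction may involve only $\kappa$ of the $n$
variables. With $\Sigma=A\tr A$, the problem is
\begin{equation}\label{spca}
\max\{x\tr\Sigma x: x\in\Omega\},\qquad
\Omega=\{x\in\R^n:\|x\|=1,\ \|x\|_0\le\kappa\}.
\end{equation}
Hager, Phan, and Zhu \cite{HPZ} repeatedly minimize over $\Omega$ a
quadratic model of $f(x)=-x\tr\Sigma x$ with Hessian $\alpha_kI$. In terms
of the \emph{shift} $\mu_k=-\alpha_k/2$, their iteration is
\begin{equation}\label{iter}
x_{k+1}=\frac{T_\kappa((\Sigma-\mu_kI)x_k)}
{\|T_\kappa((\Sigma-\mu_kI)x_k)\|},
\end{equation}
where $T_\kappa$ keeps $\kappa$ entries of largest magnitude. Negative
shifts give gradient projection, and the zero shift gives the truncated
power method (Tpower) \cite{LT,YZ}. Positive shifts give the
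farthest-point iteration of \cite{HPZ}. Their algorithm GPBB chooses
$\mu_k$ by the BB formula \cite{BB} and a nonmonotone line search
\cite{GLL}.

On Gaussian data with $m=250$ and $n=500$, GPBB was found in \cite{HPZ} to
reach machine precision about 25 times sooner than Tpower. This comparison
was made with $\kappa=n$, so nothing was truncated. It is natural to ask
how much of the acceleration remains when $\kappa<n$, and whether another
rule for $\mu_k$ could do better.

For unconstrained convex quadratics, the BB method converges R-linearly
\cite{DL}. Its sharp worst-case rate is found in \cite{YY}, and in
\cite{LJH} superlinear convergence is shown to fail on an open set of
problems. Under a sparsity constraint, Beck and Eldar \cite{BE} observed
that the fixed points of hard thresholding depend on the step size. Our
critical shift is the analogue of their stationarity level, and related
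conditions for (\ref{spca}) are compared in \cite{BV}. Local rates with a
constant step are computed in \cite{VR} for hard thresholding, and in
\cite{So} for a power-type method in sparse PCA. Cartis and Thompson
\cite{CT} rule out fixed points of hard thresholding on Gaussian data by
summing over supports, a strategy that we also use. To our knowledge, none
of this work limits what variable steps can achieve, or determines when
truncation disables the BB step.

In this paper we do both. Let the iterates converge to $x^*$ with support
$S$, and let $\lambda_1\ge\dots\ge\lambda_\kappa$ be the eigenvalues of
$\Sigma$ restricted to $S$. The answer depends on the two numbers
\begin{equation}\label{crit}
\mu^*=\lambda_1-\frac{\max_{j\notin S}|(\Sigma x^*)_j|}
{\min_{i\in S}|x^*_i|}
\qquad\mbox{and}\qquad
\bar\mu=\frac{\lambda_2+\lambda_\kappa}{2}.
\end{equation}
For almost every $A$, no rule built from arithmetic and square roots has a
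convergence factor below $(\lambda_2-\mu^*)/(\lambda_1-\mu^*)$. If
$\mu^*<\bar\mu$, then GPBB eventually rejects every BB step, and the
version without a line search cannot converge to $x^*$. For Gaussian data
we bound $\mu^*$ on all supports at once. For every $m$ and every
$\kappa<n$,
\[
\Prob\left(\lambda_1-\mu^*\le\beta\sqrt{\kappa\lambda_1}
\mbox{ for some support}\right)\le\frac n\kappa\,\beta^{\,n-\kappa}.
\]
It follows, for example, that deleting a single variable already rules out
Chebyshev-type acceleration. At the aspect ratio $m=n/2$ of \cite{HPZ}, we
show that GPBB eventually rejects every BB step, with probability tending
to one, whenever $\kappa\ge0.7n$ and $n-\kappa\to\infty$.

Section~\ref{scalar} treats arbitrary shifts, and Section~\ref{newton}
treats the BB rule. Section~\ref{random} applies the results to randomly
generated data.

{\bf Notation.} Throughout, $m\ge3$ and $3\le\kappa<n$, and we set
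$d=n-\kappa$. The Rayleigh quotient is $\rho(x)=x\tr\Sigma x/\|x\|^2$. The
letter $S$ denotes a set of $\kappa$ indices, $A_S$ consists of the
columns $a_i$ of $A$ with $i\in S$, and $\Sigma_S=A_S\tr A_S$. The
eigenvalues of $\Sigma_S$ are $\lambda_1\ge\dots\ge\lambda_\kappa$. Its
orthonormal eigenvectors $v_1,\dots,v_\kappa$ are extended by zero to
$\R^n$. A \emph{run} is an infinite sequence in $\Omega$ satisfying
(\ref{iter}), with ties broken arbitrarily. If it converges to $x^*$, its
\emph{convergence factor} is $q=\liminf\|x_k-x^*\|^{1/k}$. When $q$ is
near 1, the number of iterations per digit is proportional to $1/(1-q)$.

\section{Projection algorithms with a scalar Hessian}\label{scalar}
By the Schwarz inequality, the maximum of $z\tr y$ over $y\in\Omega$ is
$\|T_\kappa(z)\|$. For $z\ne0$, the maximizers are the vectors
$T_\kappa(z)/\|T_\kappa(z)\|$. Define
\[
\Gamma_\mu(x)=\max_{y\in\Omega}x\tr(\Sigma-\mu I)(y-x)
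=\max_{y\in\Omega}\left\{x\tr\Sigma(y-x)+\frac\mu2\|y-x\|^2\right\}.
\]
This function is continuous, nonnegative, and nondecreasing in $\mu$. We
call $x\in\Omega$ \emph{$\mu$-stationary} if $\Gamma_\mu(x)=0$. For
$x,y\in\Omega$ and $B=\Sigma-\mu I$, we have
\begin{equation}\label{expand}
\rho(y)-\rho(x)=2x\tr B(y-x)+(y-x)\tr B(y-x).
\end{equation}

\begin{proposition}\label{fixed}
{\rm(a)} If a run converges to $x^*$ and $\mu$ is an accumulation point of
its shifts, then $x^*$ is $\mu$-stationary.

{\rm(b)} A $\mu$-stationary point is an eigenvector of some $\Sigma_S$.

{\rm(c)} A unit eigenvector $x$ of $\Sigma_S$ with support $S$ is
$\mu$-stationary if and only if
\[
\mu\le\mu^*(x):=\rho(x)-\max_{j\notin S}|(\Sigma x)_j|\Big/
\min_{i\in S}|x_i|.
\]
If $\mu<\mu^*(x)$, the entries of $(\Sigma-\mu I)x$ in $S$ are strictly
larger in magnitude than the others.
\end{proposition}
\begin{proof}
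For (a), pass to the limit in
$\Gamma_{\mu_k}(x_k)=x_k\tr(\Sigma-\mu_kI)(x_{k+1}-x_k)$. Now let
$z=(\Sigma-\mu I)x$. Stationarity means that $z=0$ or
$x=T_\kappa(z)/\|T_\kappa(z)\|$, which gives (b). In (c),
$z_i=(\rho(x)-\mu)x_i$ for $i\in S$ and $z_j=(\Sigma x)_j$ for
$j\notin S$. Hence $z\tr x=\|T_\kappa(z)\|$ exactly when $\rho(x)\ge\mu$
and $S$ indexes $\kappa$ entries of largest magnitude.
\end{proof}

We call $x^*$ a \emph{regular point} if its support $S$ has $\kappa$
elements, $x^*=v_1$, $\lambda_1>\lambda_2>\lambda_3$, and
$\mu^*=\mu^*(x^*)<\lambda_1$. A run is \emph{regular} if its shifts are
bounded, it converges to a regular point, and $v_2\tr x_k\ne0$ for all
large $k$. Theorem~\ref{generic} will show that regularity is automatic
for almost every $A$. At a regular point, define the decreasing function
\[
\phi(\mu)=\frac{\lambda_2-\mu}{\lambda_1-\mu},\qquad \mu<\lambda_1 .
\]

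\begin{theorem}\label{limit}
For a regular run, $\hat\mu:=\limsup\mu_k\le\mu^*$ and
$q\ge\phi(\hat\mu)$. In particular,
\begin{equation}\label{speed}
1-q\le\frac{\lambda_1-\lambda_2}{\lambda_1-\mu^*}.
\end{equation}
\end{theorem}
\begin{proof}
Proposition~\ref{fixed} gives $\hat\mu\le\mu^*<\lambda_1$. For large $k$,
the support of $x_k$ contains $S$ and therefore equals $S$. Thus $x_{k+1}$
is a positive multiple of $(\Sigma_S-\mu_kI)x_k$, and the ratios
$t_{ki}=v_i\tr x_k/v_1\tr x_k$ satisfy
\begin{equation}\label{modes}
t_{k+1,i}=\frac{\lambda_i-\mu_k}{\lambda_1-\mu_k}\,t_{ki}.
\end{equation}
If $\hat\mu\ge\lambda_2$, there is nothing to prove. Otherwise
$\liminf\phi(\mu_k)=\phi(\hat\mu)>0$. The result follows from
(\ref{modes}), since $\|x_k-x^*\|\ge|t_{k2}|/2>0$ for large $k$.
\end{proof}

The bound is sharp whenever it is not trivial.

\begin{proposition}\label{attain}
Let $x^*$ be a regular point and let $\mu<\min\{\mu^*,\lambda_2\}$. From
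every $x_0\in\Omega$ near $x^*$ with $v_2\tr x_0\ne0$, there is a regular
run with $q=\phi(\mu)$. If $\mu\le\bar\mu$, the constant shift $\mu$ gives
such a run.
\end{proposition}
\begin{proof}
For each shift below $\mu^*$, Proposition~\ref{fixed}(c) shows that
(\ref{iter}) fixes $x^*$, and that near $x^*$ it is continuous and keeps
the support $S$. Use each eigenvalue $\lambda_i<\mu$ once as a shift, and
then use $\mu$ forever. By (\ref{modes}), the first steps annihilate the
corresponding $t_{ki}$. Afterwards each remaining ratio with $i\ge2$ is
multiplied at every step by a number in $[0,\phi(\mu)]$, and $t_{k2}$ by
$\phi(\mu)$. If $\mu\le\bar\mu$, then $|\lambda_i-\mu|\le\lambda_2-\mu$
for all $i\ge2$, so the first steps can be omitted.
\end{proof}

Thus constant shifts achieve factors arbitrarily close to
\begin{equation}\label{qc}
q_c=\phi(\min\{\mu^*,\bar\mu\}).
\end{equation}
If $\mu^*>0$, then Tpower converges locally with factor
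$\phi(0)=\lambda_2/\lambda_1$.

It remains to justify regularity. A random starting point is not available
for this purpose, since \cite{HPZ} starts from a coordinate vector.
Instead we use the fact that the iterates are constructible by square
roots, while the eigenvectors are not. Fix in advance a countable field
$F_0\subset\R$ containing the parameters of the algorithm. Let $\K$ be the
smallest subfield of $\R$ that contains $F_0$ and the entries of $A$, and
is closed under square roots of positive numbers.

\begin{lemma}\label{galois}
For almost every $A$, the following hold for every $S$.

{\rm(a)} $\Sigma_S$ has $p=\min\{m,\kappa\}$ positive eigenvalues, all
simple.

{\rm(b)} If $x\in\K^n$ is supported in $S$ and $Ax\ne0$, then
$v_i\tr x\ne0$ for $1\le i\le p$.

{\rm(c)} For $1\le i\le p$, the support of $v_i$ is $S$, and
$\mu^*(v_i)\notin\{0,\lambda_i\}$.
\end{lemma}
\begin{proof}
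Let $\mathcal N$ be the real analytic manifold of tuples
$\xi=(U,\tau,V,A')$, where $U\in\R^{m\times p}$ and
$V\in\R^{\kappa\times p}$ have orthonormal columns, $\tau\in\R^p$, and
$A'\in\R^{m\times d}$. Its dimension is $mn$. Map $\xi$ to the matrix $A$
with $A_S=U\,{\rm diag}(\tau)V\tr$ and remaining columns $A'$. This map is
smooth and onto.

Call $\xi$ generic if every polynomial over $F_0$ that vanishes at $\xi$
vanishes on the connected component of $\xi$. The nongeneric points lie in
countably many proper analytic subsets of the components, so their image
has measure zero. Hence almost every $A$ is the image of a generic $\xi$.
The numbers $\tau_i^2$ are then distinct and nonzero, which proves (a).

An even permutation $\pi$ of the $p$ singular triples maps each component
of $\mathcal N$ onto itself, because $SO(p)$ is connected. Therefore $\xi$
and $\pi\xi$ satisfy the same polynomial equations over $F_0$, and
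$\xi\mapsto\pi\xi$ defines an automorphism of the field $F_0(\xi)$ that
fixes $F_0(A)$. Consequently, the Galois group of
\[
\chi(t)=\prod_{i=1}^p(t-\tau_i^2)=t^{p-\kappa}\det(tI-\Sigma_S)
\]
over $F_0(A)$ contains all 3-cycles. Adjoining a square root replaces the
group by a subgroup of index at most 2, which still contains all 3-cycles.
Since $p\ge3$, the group remains transitive after any finite number of
such extensions. Thus $\chi$ is irreducible over $\K$.

In (b), the vector $z=\Sigma_Sx$ is nonzero. The monic polynomial $P$ of
least degree with $P(\Sigma_S)z=0$ has coefficients in $\K$. Its roots are
the positive $\lambda_i$ with $v_i\tr x\ne0$, so it divides $\chi$. Hence
$P=\chi$, which proves (b).

The columns of almost every $A$ are nonzero, so (b) applied to coordinate
vectors shows that $v_i$ has support $S$. Finally, fix $A_S$. Since
$(\Sigma v_i)_j=a_j\tr Av_i$ and $Av_i\ne0$, each equality excluded in (c)
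confines some column $a_j$, $j\notin S$, to at most two hyperplanes.
Fubini's theorem completes the proof.
\end{proof}

We call $A$ \emph{generic} if it has the properties in
Lemma~\ref{galois}.

\begin{theorem}\label{generic}
Let $A$ be generic, let $x_0\in\K^n$, and let the shifts be bounded and
lie in $\K$. If the run converges to $x^*$ with $\rho(x^*)>0$, then it is
regular.
\end{theorem}
\begin{proof}
By Proposition~\ref{fixed} and Lemma~\ref{galois}, $x^*=\pm v_l$ for some
$S$ and $l\le p$, its support is $S$, and
$\limsup\mu_k\le\mu^*(x^*)<\lambda_l$. All iterates lie in $\K^n$. For
large $k$ they have support $S$ and $Ax_k\ne0$, so $v_i\tr x_k\ne0$ for
all $i\le p$. If $l>1$, the nonzero ratio $v_1\tr x_k/v_l\tr x_k$ is
eventually multiplied at each step by
$(\lambda_1-\mu_k)/(\lambda_l-\mu_k)>1$. This contradicts convergence, so
$l=1$.
\end{proof}

\section{Approximate Newton algorithm}\label{newton}
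In our notation, the BB shift and the reference value of the line search
are
\[
\nu_k=\rho(x_k-x_{k-1}),\qquad
\rho_k^{\min}=\min\{\rho(x_{k-i}):0\le i<\min(k,M)\}.
\]
When the memory $M$ is zero, $\rho_k^{\min}=-\infty$ and there is no line
search. The algorithm of \cite{HPZ} takes the following form.

\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{\sc GPBB}\\ \hline
Step 0. & Given $\sigma\in(0,1)$ and $x_0\in\Omega$, apply (\ref{iter})
with a shift $\mu_0\le0$. Set $k=1$.\\
Step 1. & Try $\mu_k=\sigma^j\nu_k$ in (\ref{iter}) for $j=0,1,\dots$
until\\
& \qquad$\rho(x_{k+1})\ge\rho_k^{\min}+\mu_k\|x_{k+1}-x_k\|^2$.\\
Step 2. & Increase $k$ by one and return to Step 1.\\ \hline
\end{tabular}
\end{center}

The published parameters are $M=50$ and $\sigma=1/4$. We omit the
safeguard interval for $\nu_k$, which in \cite{HPZ} is chosen too wide to
have a practical effect. We always assume that $\sigma,\mu_0\in F_0$,
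$x_0\in\K^n$, and $Ax_0\ne0$. This covers the starting point of
\cite{HPZ}. The convergence theorem there concerns accumulation points and
assumes strong concavity. We need convergence of the whole sequence, with
$\Sigma$ possibly singular.

\begin{proposition}\label{converge}
If $A$ is generic and $M\ge1$, then GPBB is well defined, its run is
regular, and its limit has $\mu^*>0$.
\end{proposition}
\begin{proof}
Write $\rho_k=\rho(x_k)$ and $s_k=x_{k+1}-x_k$. By (\ref{expand}) and the
acceptance test, $\rho_k\ge\rho_0>0$ as long as the iterates are defined.
Since $x_k\in\K^n$, Lemma~\ref{galois}(b) shows that $x_k$ is not an
eigenvector of any $\Sigma_S$. Hence it is not stationary for any shift,
so (\ref{iter}) is defined and $s_k\ne0$. For $\mu_k\ge0$, (\ref{expand})
gives
\begin{equation}\label{gain}
\rho_{k+1}\ge\rho_k+2\Gamma_0(x_k)-\mu_k\|s_k\|^2 .
\end{equation}
Thus the test is passed once $\mu_k\le\Gamma_0(x_k)/4$.

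Adding (\ref{gain}) to the acceptance test yields
\begin{equation}\label{half}
2\rho_{k+1}\ge\rho_k+\rho_k^{\min}+2\Gamma_0(x_k).
\end{equation}
The $\rho_k^{\min}$ are nondecreasing, with a limit $\rho^*>0$. Repeated
use of (\ref{half}) gives
$\rho_{k+M}^{\min}-\rho_k^{\min}\ge2^{-M}(\rho_k-\rho_k^{\min})$.
Therefore $\rho_k\to\rho^*$, and so $\Gamma_0(x_k)\to0$ and
$\mu_k\|s_k\|^2\to0$. Every accumulation point $x$ is $0$-stationary with
$\rho(x)>0$. By Lemma~\ref{galois}, there are finitely many such points,
and each has $\mu^*(x)>0$.

Suppose that $(x_k,x_{k+1})\to(x,y)$ along a subsequence, with $y\ne x$.
Then $\mu_k\to0$ along it, so $y$ maximizes $x\tr\Sigma y$ over $\Omega$.
But $\mu^*(x)>0$ makes $x$ the only maximizer. Hence $s_k\to0$, and the
sequence converges. The shifts are bounded and lie in $\K$, so
Theorem~\ref{generic} applies.
\end{proof}

The next lemma is a power method argument. It shows that keeping the
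shifts below $\bar\mu$ drives the BB shift up to $\lambda_2$.

\begin{lemma}\label{align}
If a regular run has $\limsup\mu_k<\bar\mu$, then $\nu_k\to\lambda_2$.
\end{lemma}
\begin{proof}
For large $k$, the shifts lie in a compact interval
$J\subset(-\infty,\bar\mu)$. For $\mu\in J$ and $i\ge3$, we have
$|\lambda_i-\mu|<\lambda_2-\mu$. By compactness and (\ref{modes}),
$t_{ki}/t_{k2}\to0$. It follows that $x_k=v_1+t_{k2}(v_2+o(1))$, and
\[
x_{k+1}-x_k=t_{k2}\big((\phi(\mu_k)-1)v_2+o(1)\big).
\]
Since $\phi$ is bounded away from 1 on $J$, we obtain
$\rho(x_{k+1}-x_k)\to\lambda_2$.
\end{proof}

We say that GPBB \emph{stalls} if the trial $j=0$ is rejected at every
sufficiently late iteration.

\begin{theorem}\label{stall}
Let $A$ be generic and $M\ge1$. Either the limit of GPBB satisfies
$\mu^*\ge\bar\mu$, or GPBB stalls. Whenever GPBB stalls,
\begin{equation}\label{slow}
q\ge\phi(\sigma\lambda_2)\ge(\lambda_2/\lambda_1)^{1/(1-\sigma)} .
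\end{equation}
\end{theorem}
\begin{proof}
The run is regular by Proposition~\ref{converge}. If $\mu^*<\bar\mu$, then
Theorem~\ref{limit} and Lemma~\ref{align} give
$\limsup\mu_k<\bar\mu<\lambda_2=\lim\nu_k$. Hence $\mu_k\ne\nu_k$ for all
large $k$, and GPBB stalls.

For large $k$, the vector $x_k-x_{k-1}$ is supported in $S$ and is
orthogonal to $x_k+x_{k-1}$, which tends to $2v_1$. Thus
$\limsup\nu_k\le\lambda_2$. In a stalled run,
$\limsup\mu_k\le\sigma\lambda_2$, and Theorem~\ref{limit} gives the first
inequality in (\ref{slow}). The second is Bernoulli's inequality:
\[
\frac1{\phi(\sigma\lambda_2)}=1+\frac{\lambda_1/\lambda_2-1}{1-\sigma}
\le(\lambda_1/\lambda_2)^{1/(1-\sigma)}.\qedhere
\]
\end{proof}

\begin{remark}\label{cost}
Since $\mu^*>0$, the same limit attracts Tpower with factor
$\lambda_2/\lambda_1$. For $\sigma=1/4$, a stalled run asymptotically
gains at most $4/3$ times as many digits per iteration as Tpower, and it
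evaluates at least two trial points per iteration. It therefore needs at
least $3/2$ times as many trial points per digit, whatever the memory $M$.
When $\kappa\ll n$, a rejected trial is cheaper than a full gradient, so
this ratio should not be read as a ratio of running times.
\end{remark}

Without a line search, $\bar\mu$ is the exact threshold for a point to be
a limit.

\begin{theorem}\label{nosearch}
Let $x^*$ be a regular point. Consider runs with arbitrary $x_0$ and
$\mu_0$, and with $\mu_k=\nu_k$ for $k\ge1$. If $\mu^*<\bar\mu$, no
regular run of this kind converges to $x^*$. If $\mu^*>\bar\mu$, some
regular run of this kind does.
\end{theorem}
\begin{proof}
If $\mu^*<\bar\mu$, Theorem~\ref{limit} and Lemma~\ref{align} would give
$\mu_k\to\lambda_2>\mu^*$, a contradiction.

Let $\mu^*>\bar\mu$. For $(x,\mu)$ near $(x^*,\bar\mu)$, truncation keeps
the support $S$. Take $x$ to be the normalization of
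$v_1+a(v_2+wv_\kappa)$. The next iterate $x'$ has the same form, with
\[
a'=\phi(\mu)a,\qquad w'=\frac{\lambda_\kappa-\mu}{\lambda_2-\mu}\,w .
\]
The vector $(x'-x)/a$ extends smoothly to $a=0$, where it is a nonzero
multiple of
$(\lambda_1-\lambda_2)v_2+w(\lambda_1-\lambda_\kappa)v_\kappa$. Hence the
next shift $\mu'=\rho(x'-x)$ is smooth in $(a,w,\mu)$, and it is even in
$w$. In the coordinates
\[
\xi=\log\frac{|w|(\lambda_1-\lambda_\kappa)}{\lambda_1-\lambda_2},\qquad
\eta=\log\frac{\mu-\lambda_\kappa}{\lambda_2-\mu},
\]
the iteration is the smooth map
\[
a'=\phi(\mu)a,\qquad \xi'=\xi+\eta,\qquad \eta'=-2\xi+O(a).
\]
On the plane $a=0$, this is the two-dimensional recurrence of \cite{BB},
with eigenvalues $(1\pm i\sqrt7)/2$ of modulus $\sqrt2$. The third
eigenvalue at the origin is $\phi(\bar\mu)\in(0,1)$. By the stable
manifold theorem, there is a curve transversal to that plane whose points
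stay near the origin and converge to it. Any of its points with $a\ne0$
gives the required run.
\end{proof}

\begin{remark}
The optimality condition derived for limits in \cite{HPZ} is
$\mu^*\ge0$. Every support satisfies it after a large multiple of $I$ is
added to $\Sigma$. The stronger condition $\mu^*\ge\bar\mu$ is unaffected
by this change. For generic $A$ it holds at the limit of every run of GPBB
that has positive limiting variance and accepts infinitely many BB steps.
\end{remark}

There is a second way to stall. The acceptance test is not invariant under
adding a multiple of $I$, and it blocks all BB steps when the sparse
spectrum is narrow.

\begin{proposition}\label{narrow}
Let $A$ be generic, $M\ge1$, and $\sigma\le1/2$. Suppose that
$a\le\rho(y)\le a+w$ whenever $0<\|y\|_0\le2\kappa$, where $w<a/(30M)$.
Then GPBB rejects the trial $j=0$ at every iteration.
\end{proposition}
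\begin{proof}
Let $k$ be the first iteration at which this trial is accepted. Put
$x=x_k$, $y=x_{k+1}$, $B=\Sigma-\nu_kI$, $z=Bx$, and
$r=\|T_\kappa(z)\|$. Since $\nu_k\in[a,a+w]$, each principal submatrix of
$B$ of order at most $2\kappa$ has norm at most $w$. In particular,
$r=y\tr Bx\le w$. Let $x'$ be the iterate attaining $\rho_k^{\min}$, and
put $s=y-x$, $D=x-x'$, and $G=\rho(y)-\rho(x')$.

Let $S$ be the set kept by $T_\kappa(z)$, and let $S'$ be a set of
$\kappa$ indices containing the support of $x'$. Then
$\|z_{S'\setminus S}\|\le\|z_{S\setminus S'}\|=r\|y_{S\setminus S'}\|$, so
\[
z\tr(y-x')\le r(1-y\tr x')+r\|y_{S\setminus S'}\|\,\|x'_{S'\setminus S}\|
\le r\|y-x'\|^2 .
\]
Two applications of (\ref{expand}) now give
\begin{equation}\label{upperG}
G=2z\tr(y-x')+s\tr Bs-D\tr BD\le5w(\|s\|^2+\|D\|^2).
\end{equation}
Each earlier shift is at most $(a+w)/2\le2a/3$. By (\ref{expand}), each
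earlier step increased $\rho$ by at least $a/3$ times its squared length.
Hence $\rho(x)-\rho(x')\ge a\|D\|^2/(3M)$. Also
$\rho(y)\ge\rho(x)-w\|s\|^2$, and acceptance gives $G\ge a\|s\|^2$. Adding
these bounds, we obtain
\[
2G\ge\frac a{3M}(\|s\|^2+\|D\|^2).
\]
Since $s\ne0$ and $10w<a/(3M)$, this contradicts (\ref{upperG}).
\end{proof}

\section{Randomly generated data}\label{random}
As in the experiments of \cite{HPZ}, let the entries of $A$ be independent
standard normal variables. Then $A$ is almost surely generic. For each
$S$, write $\mu_S=\mu^*(v_1)$ and $\tau_i=\sqrt{\lambda_i}$. Let
$L=\log(en/\kappa)$, so that $\binom n\kappa\le e^{\kappa L}$. The letters
$c$ and $C$ denote positive absolute constants, which may change from line
to line.

For $j\notin S$, put $\zeta_j=a_j\tr Av_1/\tau_1$. Then
\begin{equation}\label{margin}
\lambda_1-\mu_S=\tau_1\max_{j\notin S}|\zeta_j|\big/v_{\min},\qquad
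v_{\min}=\min_{i\in S}|v_{1i}|\le\kappa^{-1/2}.
\end{equation}
The $\zeta_j$ are independent standard normal variables, independent of
$A_S$. By rotation invariance, $v_1$ with a random sign is uniform on the
unit sphere of $\R^S$ and independent of the spectrum.

\begin{lemma}\label{mincoord}
$\displaystyle\binom n\kappa\,
\E\big(\sqrt{2\kappa/\pi}\;v_{\min}\big)^d\le\frac n\kappa$.
\end{lemma}
\begin{proof}
Let $Y$ be uniform in the unit ball of $\R^\kappa$, and let
$H(t)=\Prob(\min_i|Y_i|\ge t)$. The set
$\{(y,t):\|y\|\le1,\ y_i\ge t\ge0\mbox{ for all }i\}$ is convex. By the
Brunn-Minkowski inequality, $H^{1/\kappa}$ is concave on
$[0,\kappa^{-1/2}]$. Moreover, $H(t)=1-\kappa ht+O(t^2)$, where
\[
h=\frac{2\,\Gamma(\kappa/2+1)}{\sqrt\pi\,\Gamma((\kappa+1)/2)}
\ge\sqrt{2\kappa/\pi}
\]
is the density of $|Y_1|$ at zero. The inequality follows from
log-convexity of the gamma function. Hence $H(t)\le(1-ht)_+^\kappa$, and
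\[
\E\min_i|Y_i|^d\le h^{-d}\,d\int_0^1u^{d-1}(1-u)^\kappa\,du
=h^{-d}\binom n\kappa^{-1}.
\]
In polar coordinates, the left side is $(\kappa/n)\,\E v_{\min}^d$.
\end{proof}

\begin{theorem}\label{count}
Let $b\ge0$ be a measurable function of
$(\lambda_1,\dots,\lambda_\kappa)$. The expected number of sets $S$ with
$\lambda_1-\mu_S\le b\sqrt{\kappa\lambda_1}$ is at most
$(n/\kappa)\,\E b^d$.
\end{theorem}
\begin{proof}
By (\ref{margin}), the inequality says that
$|\zeta_j|\le b\sqrt\kappa\,v_{\min}$ for all $j\notin S$. Given $A_S$,
this has probability at most $(b\sqrt{2\kappa/\pi}\,v_{\min})^d$. Use the
independence of $b$ and $v_{\min}$, sum over $S$, and apply
Lemma~\ref{mincoord}.
\end{proof}

\begin{corollary}\label{tpower}
For $0<\beta<1$, with probability at least $1-(n/\kappa)\beta^d$, every
regular run satisfies
\[
1-q\le\frac{\lambda_1-\lambda_2}{\beta\sqrt{\kappa\lambda_1}}
\le\frac{\|A\|}{\beta\sqrt\kappa}\left(1-\frac{\lambda_2}{\lambda_1}\right).
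\]
\end{corollary}
\begin{proof}
Take $b=\beta$ in Theorem~\ref{count} and use (\ref{speed}).
\end{proof}

\begin{remark}
Let $d\ge1$ be fixed and let $m/n$ tend to a positive limit. The largest
$d+2$ eigenvalues of $\Sigma$ have order $n$, and their spacings have
order $n^{1/3}$ in probability \cite{Sos}. By interlacing and
Corollary~\ref{tpower}, $1-q=O(n^{-2/3})$ in probability, uniformly over
regular runs. For $\kappa=n$, cyclic Chebyshev shifts give $1-q$ of order
at least $n^{-1/3}$ \cite{Saad}. This acceleration is therefore lost
already at $\kappa=n-1$.
\end{remark}

\begin{remark}
A similar bound holds if an arbitrary fixed matrix is added to $A$. Given
$A_S$, the $\zeta_j$ remain independent, and each satisfies
$|\zeta_j|\le1/4$ with probability at most $1/5$. If $\kappa\le n/2$, then
$\binom n\kappa\le4^d$. By (\ref{margin}), the conclusion of
Corollary~\ref{tpower} then holds for $\beta=1/4$ with probability at
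least $1-(4/5)^d$.
\end{remark}

We use the following standard estimates \cite{DS}. If $X$ is an
$\ell$-Lipschitz function of a standard Gaussian vector, then
$\E e^{t(X-\E X)}\le e^{t^2\ell^2/2}$. For a standard Gaussian matrix with
sides $N\ge N'$, the expected extreme singular values lie in
$[\sqrt N-\sqrt{N'},\sqrt N+\sqrt{N'}]$. A union bound now shows that,
with probability at least $1-2e^{-\kappa L}$,
\begin{equation}\label{rip}
|\tau_i-\sqrt m|\le3\sqrt{\kappa L}\qquad\mbox{for all $S$ and $i$}.
\end{equation}
The next theorem compares arbitrary shifts with the constant shifts of
(\ref{qc}).

\begin{theorem}\label{universal}
With probability at least $1-C2^{-\min(\kappa,d)}$, every $S$ satisfies
$\lambda_1-\mu_S\ge c(\lambda_1-\lambda_\kappa)$, and every regular run
satisfies
\[
1-q\le C(1-q_c).
\]
\end{theorem}
\begin{proof}
By (\ref{rip}), $\lambda_1-\lambda_\kappa\le2\tau_1(\tau_1-\tau_\kappa)
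\le12\sqrt{\kappa\lambda_1L}$. So the first claim follows if
$\lambda_1-\mu_S\ge c\sqrt{\kappa\lambda_1L}$ for all $S$. Fix a large
constant $N_0$. If $n\le N_0\kappa$, then $L$ is bounded, and we apply
Theorem~\ref{count} with $b=1/2$. If $n>N_0\kappa$, then
$\Prob(|\zeta_j|>\sqrt L)\ge e^{-2L/3}$ and $d\ge\kappa e^{L-1}/2$. Hence
\[
\Prob\Big(\max_{j\notin S}|\zeta_j|\le\sqrt L\Big)
\le\exp(-de^{-2L/3})\le e^{-2\kappa L},
\]
and we apply (\ref{margin}) and a union bound. Finally, (\ref{speed}) and
(\ref{qc}) give
\[
\frac{1-q}{1-q_c}\le\frac{\lambda_1-\min\{\mu_S,\bar\mu\}}
{\lambda_1-\mu_S}
\le\max\left\{1,\frac{\lambda_1-\lambda_\kappa}{\lambda_1-\mu_S}\right\}.
\qedhere
\]
\end{proof}

We now identify the cardinalities for which GPBB must stall. Let
$\mathcal G$ be the event that $\mu_S<\lambda_2/2$ for every $S$. Note
that $\lambda_2/2\le\bar\mu$. On $\mathcal G$, Theorem~\ref{stall} shows
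that GPBB stalls for every $M\ge1$. For $M=0$, Theorems~\ref{generic} and
\ref{nosearch} show that it cannot converge to any point with positive
variance.

\begin{theorem}\label{main}
There are absolute constants $c$ and $C$ for which the following hold.

{\rm(a)} If $\kappa\ge Cm\log(2L)$, then
$\Prob(\mathcal G)\ge1-Ce^{-c\min(\kappa,d)}$.

{\rm(b)} Let $0<\gamma<1$ and $\theta=1+\sqrt\gamma$, and let $\delta>0$
satisfy
\begin{equation}\label{range}
9\delta^2<8\sqrt\gamma\,\theta^2\log(2/\theta).
\end{equation}
If $\kappa\to\infty$, $m/\kappa\to\gamma$, and $d\le\delta\kappa$, then
$\Prob(\mathcal G)=1-O(e^{-c'd})$ for some $c'=c'(\gamma,\delta)>0$.

{\rm(c)} If $M\ge1$, $\sigma\le1/2$, and $m\ge CM^2\kappa L$, then with
probability at least $1-2e^{-\kappa L}$, GPBB never accepts a BB step.
\end{theorem}
\begin{proof}
Put $X=(\frac32\tau_1-\tau_2)/\sqrt\kappa$. Since
$(\tau_1-\tau_2)^2\ge0$,
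\begin{equation}\label{X}
\mu_S\ge\lambda_2/2\quad\mbox{implies}\quad
\lambda_1-\mu_S\le X\sqrt{\kappa\lambda_1}.
\end{equation}

\emph{Part (a) for $d\le\kappa/10$.} The function $X$ is
$5/(2\sqrt\kappa)$-Lipschitz in $A_S$. For $C$ large,
$\E X\le\frac12+\frac52\sqrt{m/\kappa}\le0.6$. Since $0\le X\le e^{X-1}$,
\[
\E X^d\le\exp\left(-0.4d+\frac{25d^2}{8\kappa}\right)\le e^{-0.08d}.
\]
Now apply Theorem~\ref{count} with $b=X$, together with (\ref{X}).

\emph{Part (a) for $d>\kappa/10$.} We use a density comparison due to
Edelman \cite{Ed}. Since $m\le\kappa$, the ordered positive eigenvalues of
$\Sigma_S$ have density
\[
K_{m,\kappa}\prod_{i=1}^m\lambda_i^{(\kappa-m-1)/2}e^{-\lambda_i/2}
\prod_{i<j}(\lambda_i-\lambda_j),\qquad
\frac{K_{m,\kappa}}{K_{m-1,\kappa-1}}
=\frac{\sqrt\pi\,2^{-(m+\kappa-1)/2}}{\Gamma(m/2)\Gamma(\kappa/2)}.
\]
Bound $\prod_{j>1}(\lambda_1-\lambda_j)$ by $\lambda_1^{m-1}$. For every
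measurable $H\ge0$, this gives
\begin{equation}\label{compare}
\E H(\lambda_1,\lambda_2)\le\E[W(\xi)H(\xi,\ell)],\qquad
W(\xi)=\frac{\sqrt\pi\,(\xi/2)^{(m-1)/2}}{\Gamma(m/2)}.
\end{equation}
Here $\xi$ is $\chi^2_\kappa$, and $\ell$ is the squared operator norm of
an independent $(m-1)\times(\kappa-1)$ standard Gaussian matrix.

The entries of $\sqrt\xi\,v_1$ and the $\zeta_j$ together form a standard
Gaussian vector $z\in\R^n$. By (\ref{margin}), the event
$\mu_S\ge\lambda_2/2$ corresponds on the right side of (\ref{compare}) to
\[
\max_{j\notin S}|z_j|\le\Big(1-\frac\ell{2\xi}\Big)\min_{i\in S}|z_i|,
\qquad\xi=\|z_S\|^2 .
\]
This forces $S$ to index the $\kappa$ largest $|z_i|$, so these events are
disjoint up to null sets. Let $\mathcal E$ be their union, and let $\xi$
now denote the sum of the $\kappa$ largest $z_i^2$. Summing over $S$ gives
\begin{equation}\label{cs}
1-\Prob(\mathcal G)\le\E[W(\xi)1_{\mathcal E}]
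\le\big(\E W(\xi)^2\;\Prob(\mathcal E)\big)^{1/2}.
\end{equation}
Since $\Prob(\sqrt\xi>\sqrt\kappa+u)\le e^{\kappa L-u^2/2}$, we have
$\E\xi^{m-1}\le(C\kappa L)^{m-1}$. Stirling's formula then gives
$\E W(\xi)^2\le(C_1\kappa L/m)^m$ for an absolute constant $C_1$.

Let $t$ be the $(\kappa+1)$st largest $|z_j|$. Given $t$ and the set $S$
of larger entries, the variables $\omega_i=(z_i^2-t^2)/2$, $i\in S$, are
independent, with density proportional to
$(t^2+2\omega)^{-1/2}e^{-\omega}$ on $(0,\infty)$. They are therefore
stochastically smaller than unit exponential variables. Choose $t_0$ with
$\Prob(|z_1|\le t_0)=1/22$. Recall that $d/n>1/11$, and note that $\ell$
dominates a $\chi^2_{\kappa-1}$ variable. Chernoff bounds show that,
outside an event of probability $Ce^{-c\kappa}$,
\[
t\ge t_0,\qquad\ell\ge\kappa/2,\qquad
\xi=\kappa t^2+2\sum_{i\in S}\omega_i\le\kappa(t^2+4).
\]
If $\mathcal E$ also occurs, then $z_i^2\ge t^2(1+\ell/\xi)$ for all
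$i\in S$, and so every $\omega_i\ge c_1:=t_0^2/(4t_0^2+16)$. This has
probability at most $e^{-c_1\kappa}$. Thus
$\Prob(\mathcal E)\le Ce^{-c\kappa}$. If the constant in the hypothesis of
(a) is large enough, then $m\log(C_1\kappa L/m)\le c\kappa/2$, and
(\ref{cs}) proves (a).

\emph{Part (b).} Fix a small $\epsilon>0$. The function
$\sum_{i\le m}\min\{\epsilon,(\tau_i/\sqrt\kappa-\theta+\epsilon)_+\}$ is
1-Lipschitz in $A_S$. By the Marchenko-Pastur law, its mean is at least a
positive multiple of $\kappa$. It is at most $\epsilon$ if
$\tau_2<(\theta-\epsilon)\sqrt\kappa$. Gaussian concentration and a union
bound show that $\tau_2\ge(\theta-\epsilon)\sqrt\kappa$ for all $S$,
except with probability $e^{-c_\epsilon\kappa^2}$ for some $c_\epsilon>0$.

Let $b=X$ when $\tau_2\ge(\theta-\epsilon)\sqrt\kappa$, and let $b=0$
otherwise. With $\Delta=(\tau_1/\sqrt\kappa-\theta)_+$,
\[
b\le\theta/2+\epsilon+\tfrac32\Delta
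\le(\theta/2+\epsilon)\,e^{3\Delta/\theta}.
\]
The large deviation principle for the largest Wishart eigenvalue
\cite{GH,MV} states that, for $u>0$,
\[
\lim\frac1\kappa\log\Prob(\Delta\ge u)
=-\int_\theta^{\theta+u}
\frac{\sqrt{(s^2-\theta^2)(s^2-(1-\sqrt\gamma)^2)}}{s}\,ds .
\]
The square of the integrand is $s-\theta$ times the increasing function
$(s+\theta)(1-(1-\sqrt\gamma)^2/s^2)$, which equals
$B^2:=8\sqrt\gamma/\theta$ at $s=\theta$. Hence the integral is at least
$\frac23Bu^{3/2}$. Gaussian concentration supplies the moment condition in
Varadhan's lemma, which gives
\begin{align*}
\limsup\frac1\kappa\log\E b^{\delta\kappa}
&\le\delta\log(\theta/2+\epsilon)
+\sup_{u\ge0}\left(\frac{3\delta u}\theta-\frac23Bu^{3/2}\right)\\
&=\delta\log(\theta/2+\epsilon)+\frac{9\delta^3}{8\sqrt\gamma\,\theta^2}.
\end{align*}
By (\ref{range}), this is negative for small $\epsilon$. Jensen's
inequality yields
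$\E b^d\le(\E b^{\delta\kappa})^{d/(\delta\kappa)}\le e^{-c'd}$ for large
$\kappa$. Theorem~\ref{count} and (\ref{X}) complete the proof of (b).

\emph{Part (c).} There are at most $e^{2\kappa L}$ index sets of size
$\min\{2\kappa,n\}$. As in (\ref{rip}), with the stated probability all
singular values of the corresponding submatrices of $A$ are within
$3\sqrt{2\kappa L}$ of $\sqrt m$. For $C$ large,
Proposition~\ref{narrow} applies.
\end{proof}

\begin{remark}
If $m=n/2$ and $\kappa\ge0.7n$, then $1/2\le\gamma\le5/7$ and
$d/\kappa\le3/7$. The right side of (\ref{range}) is decreasing on this
range of $\gamma$ and exceeds $1.85$ at $\gamma=5/7$, while
$9(3/7)^2<1.66$. So at the aspect ratio used in \cite{HPZ}, GPBB stalls
with probability tending to one whenever $\kappa\ge0.7n$ and
$n-\kappa\to\infty$.
\end{remark}

\section{Conclusion}
When the sparsity constraint is active, a large shift changes the support
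even near a solution. The critical shift $\mu^*$ at which this happens
gives the sharp bound (\ref{speed}) on the speed of (\ref{iter}). If
$\mu^*<\bar\mu$, the admissible steps drive the BB shift to $\lambda_2$,
where it is always rejected. For Gaussian data, this limits the gain of
any rule over a constant shift to an absolute constant. When $\kappa$ and
$n-\kappa$ are large, GPBB with $\sigma\le1/2$ stalls with high
probability unless
\[
\frac{m}{CM^2L}\le\kappa\le Cm\log(2L).
\]

Inside this window we have proved stalling only in the range of
Theorem~\ref{main}(b). The experiments of \cite{HPZ} with $\kappa<m$ are
not in that range. We also have not determined the typical behavior when
$\bar\mu<\mu^*<\lambda_2$. All of our rates are asymptotic in the
iteration number, and they do not exclude large gains in the early
iterations. Methods that restrict their accelerated steps to the current
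support, as in \cite{AL}, are not of the form (\ref{iter}) and are not
subject to these bounds.

\end{document}
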